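\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Chaining Mutual Information and Certifying Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform convergence and mutual information each fail to account for the optimal rates of some learning problems. The chained mutual information method of Asadi, Abbe and Verd\'u combines the two. We ask (i) whether the combination accounts for every problem, and (ii) how many levels of chaining it needs. We answer both questions for a form of the bound with Bernstein increments and an absolute approximation error at the last level. Every problem with bounded loss and minimax excess risk $\eps$ has a rate-optimal algorithm for which $K$ levels certify excess risk $O(\eps^{K/(K+1)})$, with a universal constant. The information terms are unconditional, and the partitions do not depend on the sample. Hence $\log(1/\eps)$ levels determine the minimax rate of every such problem up to a universal constant. The exponent $K/(K+1)$ is best possible for each $K$, whichever rate-optimal algorithm is used. We also prove a converse for individual algorithms, which shows that the bound gives the dimension-free rate $n^{-1/2}$ for gradient descent on convex Lipschitz losses.
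\end{abstract}

\section{Introduction}

\subsection{Motivation}

A generalization bound, added to the optimization error of an algorithm, certifies an upper bound on its excess risk. Call a family of bounds \emph{complete} if, on every learning problem, it certifies the minimax rate for some algorithm. A complete family accounts for everything that can be learned, at the speed at which it can be learned.

Two standard families are incomplete. Uniform convergence over the hypothesis set fails in stochastic convex optimization, which is nevertheless learnable at rate $n^{-1/2}$ \cite{SSSS}. The mutual information bound \cite{RZ,XR} already fails for thresholds on the line \cite{BMNSY,LM}. In stochastic convex optimization, every accurate algorithm reveals too much for this bound, or its conditional version, to give the optimal rate \cite{Livni,Attias}.

Asadi, Abbe and Verd\'u proposed to use the geometry of the hypothesis set and the information in the output together.

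\begin{theorem}[\cite{AAV}]\label{thm:aav}
Suppose that the generalization errors of the hypotheses form a separable subgaussian process on a metric space $(\cW,d)$ of diameter at most $2^{-(k_1-1)}$. For $k\ge k_1$, let $\cP_k$ be increasingly fine partitions of $\cW$ whose cells lie in balls of radius $2^{-k}$. Let $[W]_k$ be the cell containing the output of an algorithm trained on $S$. Then the expected generalization error is at most
\begin{equation}\label{eq:aav}
3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;S)}.
\end{equation}
\end{theorem}

They gave an example in which (\ref{eq:aav}) is far smaller than either of the bounds it combines. They proved no converse, and their work raises two questions.

\paragraph{A. Is chaining sufficient?} Learnability is a statement about excess risk alone. It provides no partitions and no control of the information in the output. A problem might therefore defeat every multiscale bound for every algorithm, as the problems above defeat the bounds at a single scale.

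\paragraph{B. Is chaining necessary?} Quantizing the output once already makes the mutual information finite. Since we may also choose the algorithm, one well-chosen quantizer, or a few, might do as well as an entire chain.

\subsection{This paper}

The answer to both questions is yes, and we find the exact tradeoff between them. We use a version of (\ref{eq:aav}) in which the increments are controlled by Bernstein's inequality. The chain stops after $K$ levels and pays the mean absolute error of its last approximation, on the population and on the sample.

On every problem with losses in $[0,1]$ and minimax excess risk $\eps$, such chains certify the rate $\eps^{K/(K+1)}$ for a rate-optimal algorithm (Theorem~\ref{thm:suff}). In particular, chained mutual information is complete. For each $K$, there are problems on which no rate-optimal algorithm has a better exponent (Theorem~\ref{thm:nec}). Behind the positive result is a converse that holds for each algorithm and each data distribution (Theorem~\ref{thm:alg}).

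\subsection{Further related literature}

Variance-sensitive chaining of information terms goes back to the PAC-Bayesian bounds of \cite{AB}. Theorem~\ref{thm:aav} has been extended to conditional information \cite{HK}, to random quantizers and mean-square increments \cite{ZTL}, and to other divergences and couplings \cite{CSDD,CR}. Bounds that pay for a lossy approximation of the output were developed in \cite{SGRS}. Our upper bound, Proposition~\ref{prop:valid}, is a routine member of this family. Our contribution is the converse theory.

Further impossibility results for unchained bounds appear in \cite{Haghifam,Yueksel}. Modified bounds avoid some of these obstructions for convex losses \cite{SNZ,Peng}. Sharp results are also known for interpolating algorithms with the zero--one loss \cite{LOO} and for VC classes \cite{HW}. Our results assume only that the loss is bounded.

The closest converses concern Gaussian and Bernoulli processes. Continuing work of Fernique and Talagrand, Liu \cite{Liu} showed that the largest bias of a Gaussian process at an index with a prescribed law is equivalent to a rate-distortion integral. Liu and Zadik \cite{LZ} proved the Bernoulli counterpart, strengthening the theorem of Bednorz and Lata{\l}a \cite{BL}. Their result is the one deep input to our proofs. The passage from empirical to population distances in Lemma~\ref{lem:rd} and the clipping of increments in Lemma~\ref{lem:build} are adapted from the decomposition theorem for empirical processes \cite{BM,Tal}. That theorem starts from two-sided uniform convergence, which need not hold here.

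Shalev-Shwartz et al.\ \cite{SSSS} showed that every learnable problem is learned by an approximate empirical risk minimizer. Their reduction loses a polynomial in the rate, so we prove the version we need as Lemma~\ref{lem:learner}. Our lower bound uses the beta-prior fingerprinting method of \cite{SU}. Fingerprinting was applied to unchained information bounds in \cite{Livni,Attias,Yueksel}.

\subsection{Notation}

A learning problem consists of standard Borel spaces $\cW$ and $\sZ$ and a measurable loss $\ell:\cW\times\sZ\to[0,1]$. An algorithm is a kernel $P_{W|S}$ from samples $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ to $\cW$. We write $\mu f=\int f\,d\mu$ and $\mu_Sf=\frac1n\sum_if(Z_i)$. The population and empirical risks are $L_\mu(w)=\mu\ell(w,\cdot)$ and $L_S(w)=\mu_S\ell(w,\cdot)$, and $L^*=\inf_wL_\mu(w)$. For a pair $(\mu,P_{W|S})$, define
\[
\gen=\E[L_\mu(W)-L_S(W)],\qquad
\opt=\E[L_S(W)-\inf_wL_S(w)],\qquad
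\exc=\E L_\mu(W)-L^*.
\]
The infima are universally measurable. The minimax excess risk is
\[
\eps_n=\inf_{P_{W|S}}\sup_\mu\ \exc .
\]
The centered loss is $g_w=L_\mu(w)-\ell(w,\cdot)$. Thus $|g_w|\le1$, $\mu g_w=0$ and $\gen=\E\mu_Sg_W$. Logarithms are natural, $H$ is Shannon entropy, and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes a universal constant that may change from line to line.

\section{Main results}

A chain approximates the centered loss by a sum whose $k$th term sees only the $k$th quantization of the hypothesis.

\begin{definition}[Chain]
A \emph{chain with $K$ levels} consists of countable measurable partitions $\cP_0=\{\cW\},\cP_1,\dots,\cP_K$, each refining the previous one, and uniformly bounded measurable functions $u_{k,w}:\sZ\to\mathbb R$, called \emph{links}. The link $u_{k,w}$ depends on $w$ only through its cell $[w]_k\in\cP_k$. The \emph{residual} is
\[
r_w=g_w-\sum_{k=0}^Ku_{k,w}.
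\]
A chain may be chosen using $\mu$ and $P_{W|S}$, but it does not depend on $S$.
\end{definition}

\begin{definition}[Chained bound]
Put $v_k=\E\mu(u_{k,W}^2)$, $s_k=\sup_{w,z}|u_{k,w}(z)|$ and $I_k=I([W]_k;S)$. The \emph{cost} of the chain is
\begin{equation}\label{eq:cost}
2\sum_{k=1}^K\left(\sqrt{\frac{v_kI_k}{n}}+\frac{s_kI_k}{n}\right)+\E\mu|r_W|+\E\mu_S|r_W|,
\end{equation}
where $0\cdot\infty=0$. Let $B_K=B_K(\mu,P_{W|S})$ be the infimum of the costs of chains with $K$ levels, and let $B_\infty=\inf_KB_K$.
\end{definition}

\begin{proposition}\label{prop:valid}
For every algorithm, distribution and $K$, we have $|\gen|\le B_K$ and $\exc\le\opt+B_K$.
\end{proposition}

\begin{remark}
For the metric $\|\ell(w,\cdot)-\ell(w',\cdot)\|_\infty/\sqrt n$ considered in \cite{AAV}, the quantity $B_\infty$ is at most a universal multiple of (\ref{eq:aav}). To see this, take as links the differences of $g$ at the centers of successive cells, and stop before $I_k$ exceeds $n$.
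\end{remark}

Our first theorem answers question A.

\begin{theorem}[Chaining is sufficient]\label{thm:suff}
For every learning problem, every $n\ge2$ and every $\eps>\eps_n$, there is an algorithm such that, for all $\mu$ and all $K\ge1$,
\[
\exc\le C\eps,\qquad \opt\le C\eps,\qquad B_K\le C\eps^{K/(K+1)}.
\]
In particular, $B_K\le C\eps$ whenever $K\ge\log(1/\eps)$, and
\begin{equation}\label{eq:complete}
\eps_n\ \le\ \inf_{P_{W|S}}\sup_\mu\,(\opt+B_\infty)\ \le\ C\eps_n .
\end{equation}
\end{theorem}

Our second theorem answers question B.

\begin{theorem}[Chaining is necessary]\label{thm:nec}
Let $K\ge1$, $A\ge1$, $M=\lceil2^{20}(K+1)^6A^2\rceil$ and $n\ge M^{6K+6}$. There is a learning problem with finite $\cW$ and $\sZ$, and with $\eps_n<n^{-1/2}$, for which the following hold.
\begin{enumerate}[(a)]
\item Every algorithm with $\sup_\mu\exc\le An^{-1/2}$ satisfies
\[
\sup_\mu B_K\ge M^{-2}\,(n^{-1/2})^{K/(K+1)}.
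\]
\item Every algorithm satisfies $\sup_\mu(\opt+B_K)\ge An^{-1/2}$.
\end{enumerate}
\end{theorem}

With $A$ constant, part (a) shows that the exponent in Theorem~\ref{thm:suff} is optimal for every $K$. In part (b) we may take $A=n^{1/(16K+16)}$ once $n$ is large in terms of $K$. So a fixed number of levels loses a power of $n$ even if the algorithm gives up accuracy in order to reveal less. Table~\ref{tab} lists the first few rates.

\begin{table}[h]
\centering
\caption{Order of the best $K$-level bound for a rate-optimal algorithm, in the worst case over problems with $\eps_n\le n^{-1/2}$.}\label{tab}
\smallskip
\begin{tabular}{cccccc}
\toprule
Levels $K$ & $1$ & $2$ & $3$ & $4$ & $\lceil\log n\rceil$\\
\midrule
Bound & $n^{-1/4}$ & $n^{-1/3}$ & $n^{-3/8}$ & $n^{-2/5}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:suff} chooses its own algorithm. It is derived from the following statement about an arbitrary one.

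\begin{theorem}[Converse for a given algorithm]\label{thm:alg}
For every learning problem, algorithm, distribution and $K\ge1$,
\[
|\gen|\ \le\ B_K\ \le\ C\,(|\gen|+\opt)^{K/(K+1)}.
\]
The upper bound remains true if each $I_k$ in (\ref{eq:cost}) is replaced by $H([W]_k)$.
\end{theorem}

Thus, whenever an algorithm fits its training set nearly as well as the class allows and also generalizes, some chain proves that it generalizes.

\begin{example}
Let the loss be convex and $1$-Lipschitz on the unit ball of $\mathbb R^d$, with values in $[0,1]$. Run projected subgradient descent on $L_S$ for $n^2$ steps of size $n^{-3/2}$, and output the average iterate. The standard convergence bound gives $\opt=O(n^{-1/2})$, and stability gives $|\gen|=O(n^{-1/2})$ \cite{BFGT}. The mutual information bound and its conditional and evaluated versions fail to recover this rate \cite{Haghifam}. By Theorem~\ref{thm:alg},
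\[
B_{\lceil\log n\rceil}=O(n^{-1/2})
\]
in every dimension. No noise has to be added to the iterates, and $I(W;S)$ may be infinite.
\end{example}

\begin{remark}
Three points delimit these results. First, as in \cite{AAV,SSSS}, the algorithm takes its output from $\cW$, and we measure excess risk against the same set. Second, our chains depend on $\mu$, as mutual information itself does, and we do not claim that they can be computed from the sample. Third, the residual in (\ref{eq:cost}) is charged in absolute value at every point, including the training points, so it gains nothing from cancellation. Theorem~\ref{thm:nec} does not address bounds that use a signed average distortion, as some in \cite{SGRS,SNZ} do.
\end{remark}

\section{Proof outline}

We begin with Theorem~\ref{thm:alg}. Write $\Gamma=|\gen|+\opt$. If $S'\sim\mu^{\otimes n}$ is coupled with $W$ in any way, then
\begin{equation}\label{eq:couple}
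\E\mu_{S'}g_W\le\E L_\mu(W)-\E\inf_wL_{S'}(w)=\gen+\opt\le\Gamma .
\end{equation}
This is an approximate form of the familiar fact that a maximizer is an optimal coupling for its own law. It is only one-sided, but that is enough to bound the correlation of $g_W$ with random signs. The theorem of Liu and Zadik then bounds a rate-distortion integral for the law of $W$ by $Cn\Gamma$.

We turn this into deterministic quantizers at the scales $\delta_k=\Gamma^{-1}Q^{-2k}$, where $Q\ge2$. The $k$th link is the difference of two consecutive approximations, clipped at about the geometric mean $\sqrt{\delta_{k-1}\delta_k}$. With this choice, the variance terms, the terms linear in the information, and the clipping errors each sum to $O(Q\Gamma)$. Stopping at level $K$ costs a further $\Gamma^{-1}Q^{-2K-1}$. The two quantities balance at $Q=\Gamma^{-1/(K+1)}$.

So far the residual is small only under $\mu$. It could still be large on the training points, with positive and negative values that cancel in $\gen$. To exclude this, we hide $S$ in a sample of twice the size. A residual concentrated on $S$ reveals where $S$ lies. By a second use of the Liu--Zadik theorem, it can then be correlated with random signs, and that correlation is again controlled by (\ref{eq:couple}).

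Theorem~\ref{thm:suff} follows once a minimax algorithm is converted into one with $\Gamma\le C\eps$. Running it on a suitable resample of $S$ does this.

For Theorem~\ref{thm:nec}, we combine $K+1$ problems of increasing dimension and decreasing loss amplitude. Accuracy forces the output to correlate with the sampling noise in all of them under one distribution. Some link must carry the correlation for two of the problems. It then has the large variance of one and the large information of the other.

Complete proofs are in the appendix.

\section{Additional result: learnability forces a small subset}

Asadi, Abbe and Verd\'u improved Dudley's bound under the assumption that the output usually lies in a set with small covering numbers \cite[Section 4]{AAV}. Above the scale $\sqrt\eps$, learnability itself supplies such a set.

\begin{theorem}\label{thm:small}
Let $n\ge2$ and $\eps_n<\eps\le1$. For any $\mu$, let $N(\delta)$ be the covering number at scale $\delta$, in $L_2(\mu)$, of the class $\{\ell(w,\cdot):L_\mu(w)\le L^*+\eps\}$. Then
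\[
\log N(\delta)\le\frac{Cn\eps^2}{\delta^2}\qquad\text{for all }\delta\ge C\sqrt\eps .
\]
\end{theorem}

No assumption is made on the covering numbers of the whole class. The proof is in Appendix~\ref{app:minimax}.

\section{Conclusion}

Chained mutual information certifies the minimax rate of every learning problem with bounded loss, although neither of its two ingredients does so alone. With $K$ levels it certifies $\eps^{K/(K+1)}$ for a rate-optimal algorithm, and this exponent cannot be improved. We leave open the exact exponent when the algorithm may give up a polynomial factor in accuracy, and whether completeness is possible without evaluating the residual on the sample.

\appendix

\bigskip
\noindent Appendix~\ref{app:prelim} collects three tools and proves Proposition~\ref{prop:valid}. Appendix~\ref{app:alg} proves Theorem~\ref{thm:alg}. Appendix~\ref{app:minimax} proves Theorems~\ref{thm:suff} and~\ref{thm:small}, and Appendix~\ref{app:nec} proves Theorem~\ref{thm:nec}.

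\section{Preliminaries}\label{app:prelim}

The first tool is the standard Bernstein form of the mutual information bound.

\begin{lemma}\label{lem:dv}
Let $\xi=(\xi_1,\dots,\xi_n)$ be i.i.d., let $V$ be discrete, and put $I=I(V;\xi)$. For each value $a$ of $V$, let $q_a$ be a function with $|q_a|\le b$ and $\E q_a(\xi_1)=0$. Put $m(a)=\E q_a(\xi_1)^2$. Then
\[
\Big|\E\,\frac1n\sum_iq_V(\xi_i)\Big|\le2\sqrt{\frac{I\,\E m(V)}n}+\frac{bI}n .
\]
\end{lemma}

\begin{proof}
We may assume $b>0$ and $I<\infty$. For $0<\lambda\le1/b$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E e^{\pm\lambda q_a(\xi_1)}\le e^{\lambda^2m(a)}$. Apply the Donsker--Varadhan inequality to $\pm\lambda\sum_iq_V(\xi_i)-n\lambda^2m(V)$. It bounds the left side by $I/(n\lambda)+\lambda\E m(V)$. Take $1/\lambda=b+\sqrt{n\E m(V)/I}$, or let $\lambda\to0$ if $I=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
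We have
\[
\gen=\sum_{k=0}^K\E(\mu_S-\mu)u_{k,W}+\E(\mu_S-\mu)r_W .
\]
The term $k=0$ vanishes. For $k\ge1$, apply Lemma~\ref{lem:dv} to the centered link, with $V=[W]_k$ and $b=2s_k$. Finally, $\exc\le\gen+\opt$ because $\E\inf_wL_S(w)\le L^*$.
\end{proof}

The second tool is the lower bound for Bernoulli processes. For $x,x'\in\mathbb R^N$ and $\delta>0$, let
\[
\varphi_\delta(x,x')=\sum_{i=1}^N\Big(1\wedge\frac{(x_i-x_i')^2}{\delta^2}\Big).
\]

\begin{theorem}[{Liu and Zadik \cite[Theorem 2.1]{LZ}}]\label{thm:lz}
For every finitely supported probability measure $\nu$ on $\mathbb R^N$,
\[
\int_0^\infty\inf\big\{I(X;\widehat X)+\E\varphi_\delta(X,\widehat X)\big\}\,d\delta\le C\sup\E\langle\sigma,X\rangle .
\]
The infimum is over couplings of $X\sim\nu$ and $\widehat X\sim\nu$. The supremum is over couplings of $X\sim\nu$ with a uniform $\sigma\in\{-1,1\}^N$.
\end{theorem}

We use it in conditional form.

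\begin{lemma}\label{lem:lz}
Let $X$ be a bounded random vector in $\mathbb R^N$ and $T$ a random element of a standard Borel space. Let $X'$ be a conditionally independent copy of $X$ given $T$. Then
\[
\int_0^\infty\E\Big[-\log\E\big(e^{-\varphi_\delta(X,X')}\,\big|\,T,X\big)\Big]d\delta\le C\sup\E\langle\sigma,X\rangle .
\]
The supremum is over uniform sign vectors $\sigma$, on extensions of the probability space, that are independent of $T$.
\end{lemma}

\begin{proof}
For a coupling as in Theorem~\ref{thm:lz}, we have $I(X;\widehat X)=\E D(P_{\widehat X|X}\|\nu)$. The Gibbs variational principle therefore gives
\[
I(X;\widehat X)+\E\varphi_\delta(X,\widehat X)\ge\E\Big[-\log\int e^{-\varphi_\delta(X,x')}\nu(dx')\Big].
\]
If $X$ takes finitely many values, apply Theorem~\ref{thm:lz} to its conditional law given $T$ and average. The optimal coupling with $\sigma$ solves a finite linear program, so it can be chosen measurably in $T$.

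For general $X$, round it to a grid and let the mesh tend to zero. The supremum converges. Since $\varphi_\delta$ is continuous and takes values in $[0,N]$, the integrand converges for each $\delta$. Fatou's lemma completes the proof.
\end{proof}

The third tool produces deterministic quantizers. The usual random coding argument (compare \cite{LEG}) has an additive overhead. We must remove it, since the information at coarse scales can be much less than one nat.

\begin{lemma}\label{lem:quant}
Let $D$ be the square of a bounded measurable pseudometric on $\cW$, and let $W,W'$ be i.i.d. Put $h(w)=-\log\E e^{-D(w,W')}$ and $R=\E h(W)$. There is a measurable $\pi:\cW\to\cW$ with countable range such that
\[
H(\pi(W))+\E D(W,\pi(W))\le CR .
\]
\end{lemma}

\begin{proof}
If $R=0$, a constant map works. Otherwise, draw a codebook $V_1,V_2,\dots$ of independent copies of $W$. Let $J(w)$ be the first $j$ with $D(w,V_j)\le h(w)+1$. The success probability $p(w)$ of one trial satisfies $e^{-h(w)}\le p(w)+e^{-h(w)-1}$, so $p(w)\ge e^{-h(w)-1}$. By Jensen's inequality, on average over the codebook,
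\begin{equation}\label{eq:index}
\E\log J(w)\le h(w)+1 .
\end{equation}
We use below that $H(J)\le\E\log(1/q_J)$ for any weights with $\sum_jq_j\le1$.

Suppose $R\ge1/16$. Fix a codebook with $\E\log J(W)\le R+1$ and put $\pi(w)=V_{J(w)}$, defined arbitrarily on the null set where $J$ is infinite. The distortion is at most $R+1$. The weights $q_j=1/(2j^2)$ bound the entropy by $2R+3$. Both are $O(R)$.

Suppose $0<R<1/16$. Choose $w_0$ with $h(w_0)\le R$, and put $x(w)=D(w,w_0)/2$. For all $v$ we have $x(w)\le D(w,v)+D(w_0,v)$. Apply the inequality $a\le ab+1-b$, valid on $[0,1]^2$, to $a=e^{-D(w,W')}$ and $b=e^{-D(w_0,W')}$. Taking expectations gives
\[
e^{-h(w)}\le e^{-x(w)}+R .
\]
Let $G=\{w:e^{-x(w)}>\sqrt R\}$. On $G$, using $e^x\le1+xe^x$, we get
\[
h\ge x-Re^x\ge x-R-x\sqrt R,
\]
and hence $D(w,w_0)\le3(h(w)+R)$. Off $G$, we have $e^{-h}\le2\sqrt R\le R^{1/4}$, so $\log(1/R)\le4h$ and $1\le2h$.

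By (\ref{eq:index}), we can fix a codebook with $\E[\log J(W);W\notin G]\le3R$. Put $\pi=w_0$ on $G$, with index $0$, and $\pi=V_J$ elsewhere. The distortion is at most $6R$. The weights $q_0=1-R$ and $q_j=R/(2j^2)$ give
\[
H(\pi(W))\le2R+\E\big[\log(1/R)+1+2\log J(W);\,W\notin G\big]\le14R.\qedhere
\]
\end{proof}

\section{Chains for a given algorithm}\label{app:alg}

Fix $\mu$, an algorithm, and a number $\Gamma\ge|\gen|+\opt$.

\begin{lemma}\label{lem:signs}
Let $Z'\sim\mu^{\otimes n}$, and let $\sigma$ be a uniform sign vector independent of $Z'$. For any coupling of $(\sigma,Z')$ with $W$,
\[
\E\sum_i\sigma_ig_W(Z_i')\le2n\Gamma-\E\sum_ig_W(Z_i').
\]
\end{lemma}

\begin{proof}
Form $S'$ by keeping $Z_i'$ when $\sigma_i=1$ and replacing it by a fresh draw from $\mu$ otherwise. Then $S'\sim\mu^{\otimes n}$. The fresh points contribute zero in expectation, since $\mu g_w=0$. So (\ref{eq:couple}) gives $\E\sum_i\one\{\sigma_i=1\}g_W(Z_i')\le n\Gamma$. Now write $\sigma_i=2\cdot\one\{\sigma_i=1\}-1$.
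\end{proof}

Let $W'$ be an independent copy of $W$, and define
\[
D_\delta(w,w')=\frac n2\,\mu\Big(1\wedge\frac{(g_w-g_{w'})^2}{\delta^2}\Big),\qquad
R(\delta)=\E\Big[-\log\E\big(e^{-D_\delta(W,W')}\,\big|\,W\big)\Big].
\]
The function $\sqrt{D_\delta}$ is a bounded pseudometric, and $R$ is nonincreasing.

\begin{lemma}\label{lem:rd}
We have $\int_0^\infty R(\delta)\,d\delta\le Cn\Gamma$.
\end{lemma}

\begin{proof}
Let $T=Z'\sim\mu^{\otimes n}$ be independent of $(W,W')$. Apply Lemma~\ref{lem:lz} to $X=(g_W(Z_i'))_i$ and $X'=(g_{W'}(Z_i'))_i$. By Lemma~\ref{lem:signs}, the supremum is at most $2n\Gamma$. Since $e^{-a}\le1-a/2$ on $[0,1]$,
\[
\E\big(e^{-\varphi_\delta(X,X')}\,\big|\,W,W'\big)\le\big(1-D_\delta(W,W')/n\big)^n\le e^{-D_\delta(W,W')}.
\]
Jensen's inequality for the average over $T$ now shows that the integrand in Lemma~\ref{lem:lz} is at least $R(\delta)$.
\end{proof}

For a chain, put $H_k=H([W]_k)$ and
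\[
\mathcal E=2\sum_{k=1}^K\left(\sqrt{\frac{v_kH_k}n}+\frac{s_kH_k}n\right).
\]

\begin{lemma}[Construction]\label{lem:build}
If $0<\Gamma\le1/2$, there is a chain with $K$ levels such that
\[
\mathcal E+\E\mu|r_W|\le C\Gamma^{K/(K+1)}.
\]
\end{lemma}

\begin{proof}
Set
\[
Q=\max\{2,\Gamma^{-1/(K+1)}\},\qquad \delta_k=\Gamma^{-1}Q^{-2k},\qquad b_k=Q\delta_k=\delta_{k-1}/Q .
\]
Then $b_1\ge1$ and $b_{K+1}\le Q\Gamma\le2\Gamma^{K/(K+1)}$.

For $1\le k\le K$, let $\pi_k$ be the quantizer given by Lemma~\ref{lem:quant} for $D_{\delta_k}$. Let $\cP_k$ be the partition generated by $\pi_1,\dots,\pi_k$. Put $f_{0,w}=0$ and $f_{k,w}=g_{\pi_k(w)}$. Take $u_{0,w}=0$, and let $u_{k,w}$ be $f_{k,w}-f_{k-1,w}$ clipped to $[-2b_k,2b_k]$. Write
\[
x_{k,w}=f_{k,w}-g_w,\qquad m_k=\E\mu\big(1\wedge x_{k,W}^2/\delta_k^2\big).
\]

The intervals $(\delta_k/4,\delta_k]$ are disjoint and $R$ is nonincreasing. Hence Lemma~\ref{lem:rd} gives $\sum_k\delta_kR(\delta_k)\le Cn\Gamma$. For $k\ge1$, Lemma~\ref{lem:quant} gives $nm_k\le CR(\delta_k)$ and $H_k\le C\sum_{j=1}^kR(\delta_j)$. Also $\delta_0m_0\le1/\delta_0=\Gamma$. Since the $\delta_k$ decrease geometrically,
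\begin{equation}\label{eq:sums}
\sum_{k=0}^K\delta_km_k+\sum_{k=1}^K\frac{\delta_kH_k}n\le C\Gamma .
\end{equation}

\emph{The links.} We suppress $w$. Pointwise, $|u_k|\le(2b_k\wedge|x_k|)+(2b_k\wedge|x_{k-1}|)$. Since $\delta_k\le2b_k\le\delta_{k-1}$, it follows that
\[
v_k\le8b_k^2m_k+2\delta_{k-1}^2m_{k-1}.
\]
By the arithmetic-geometric mean inequality and $s_k\le2b_k$, the $k$th term of $\mathcal E$ is at most
\[
\frac{v_k}{b_k}+\frac{5b_kH_k}n\le Q\Big(8\delta_km_k+2\delta_{k-1}m_{k-1}+\frac{5\delta_kH_k}n\Big).
\]
Thus $\mathcal E\le CQ\Gamma$ by (\ref{eq:sums}).

\emph{The residual.} Fix $(w,z)$, and let $t$ be the first $k\le K$ with $|x_k|>b_{k+1}$. If there is none, no link is clipped and $|r|=|x_K|\le b_{K+1}$.

Otherwise $t\ge1$, because $|x_0|\le1\le b_1$, and no link before $t$ is clipped. The error after link $t$ is therefore $x_{t-1}+u_t$. Its absolute value is at most $3b_t$, and it equals $x_t$ if $|x_t|\le b_t$. The remaining links add at most $2\sum_{k>t}b_k\le3b_{t+1}\le3(|x_t|\wedge b_t)$. Hence
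\[
|r|\le6(|x_t|\wedge b_t)\le6Q\delta_t\big(1\wedge x_t^2/\delta_t^2\big),
\]
where the last step uses $|x_t|>\delta_t/Q$. Taking expectations,
\[
\E\mu|r_W|\le b_{K+1}+6Q\sum_{k=1}^K\delta_km_k\le CQ\Gamma.\qedhere
\]
\end{proof}

\begin{lemma}[From the population to the sample]\label{lem:transfer}
Every chain satisfies
\[
\E\mu_S|r_W|\le C\big(\Gamma+\mathcal E+\E\mu|r_W|\big).
\]
\end{lemma}

\begin{proof}
Let $T=(Z_{i,a})_{i\le n,\,a\in\{0,1\}}$ be i.i.d.\ from $\mu$, and let $U_1,\dots,U_n$ be independent fair bits. Train the algorithm on $S=(Z_{i,U_i})_i$. Define $X\in\mathbb R^{2n}$ by
\[
X_{i,a}=r_W(Z_{i,a})\one\{a=U_i\}.
\]
We estimate both sides of Lemma~\ref{lem:lz}.

Let $(X',U')$ be a conditionally independent copy of $(X,U)$ given $T$. Then $U'$ is uniform and independent of $(T,U,W)$. If $U_i'\ne U_i$, then $X'_{i,U_i}=0$. So, with $\alpha_i=1\wedge r_W(Z_{i,U_i})^2/\delta^2$,
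\[
\varphi_\delta(X,X')\ge\sum_i\alpha_i\one\{U_i'\ne U_i\}.
\]
Consequently,
\[
\E\big(e^{-\varphi_\delta(X,X')}\,\big|\,T,X\big)=\E\big(e^{-\varphi_\delta(X,X')}\,\big|\,T,U,W\big)\le\prod_i\frac{1+e^{-\alpha_i}}2\le e^{-\sum_i\alpha_i/4}.
\]
Since $\int_0^\infty(1\wedge x^2/\delta^2)\,d\delta=2|x|$, the left side of Lemma~\ref{lem:lz} is at least $\frac n2\E\mu_S|r_W|$.

Now let $\sigma\in\{-1,1\}^{2n}$ be uniform and independent of $T$. The unselected points are independent of $W$, so
\[
\E\langle\sigma,X\rangle\le n\E\mu|r_W|+\sum_{a=0}^1\E\sum_i\sigma_{i,a}r_W(Z_{i,a}).
\]
Fix $a$ and expand $r_W=g_W-\sum_ku_{k,W}$. Since $\E\sum_ig_W(Z_{i,a})=n\,\gen/2$, Lemma~\ref{lem:signs} bounds the contribution of $g_W$ by $3n\Gamma$. The link $u_0$ contributes zero.

For $k\ge1$, apply Lemma~\ref{lem:dv} with $\xi_i=(\sigma_{i,a},Z_{i,a})$, $V=[W]_k$, and the centered functions $(\sigma,z)\mapsto\sigma u_{k,w}(z)$. Here $I(V;\xi)\le H_k$, however $\sigma$ is coupled with $W$. These links therefore contribute at most $n\mathcal E$ in total. Thus
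\[
\E\langle\sigma,X\rangle\le n\big(\E\mu|r_W|+6\Gamma+2\mathcal E\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The lower bound is Proposition~\ref{prop:valid}. If $|\gen|+\opt\ge1/2$, use the chain with trivial partitions and zero links, whose cost is at most $2$. Otherwise, take $|\gen|+\opt<\Gamma\le1/2$. Lemmas~\ref{lem:build} and~\ref{lem:transfer} give a chain with
\[
\mathcal E+\E\mu|r_W|+\E\mu_S|r_W|\le C\Gamma^{K/(K+1)}.
\]
Use $I_k\le H_k$ and let $\Gamma$ decrease to $|\gen|+\opt$.
\end{proof}

\section{Minimax algorithms}\label{app:minimax}

\begin{lemma}\label{lem:learner}
Let $n\ge2$ and $\eps>\eps_n$.
\begin{enumerate}[(a)]
\item For every $\mu$, the number $b=L^*-\E\inf_wL_S(w)$ satisfies $0\le b\le1100\,\eps$.
\item There is an algorithm with $\exc+\opt+|\gen|\le C\eps$ for every $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an algorithm $\mathcal A$ whose excess risk is at most $\eps$ under every distribution.

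(a) Clearly $b\ge0$. Put $\tilde\ell=\ell-L^*$. Let $\theta_1,\dots,\theta_n$ be i.i.d.\ standard exponentials, independent of $S$, and let
\[
\beta=-\E\inf_w\frac1n\sum_i\theta_i\tilde\ell(w,Z_i).
\]
Jensen's inequality gives $b\le\beta$. We bound $\beta$ by running $\mathcal A$ on the random distribution $\nu=\sum_i\theta_i\delta_{Z_i}/\Theta$, where $\Theta=\sum_i\theta_i$.

Put $p=1/16$ and $h=-\log(1-p)$. Given $(S,\theta)$, let the $Y_i$ be independent Poisson variables with means $15\theta_i$. Then
\[
\mathbb P(Y_i=y)=p(1-p)^y,\qquad \E(\theta_i\mid Y_i)=p(1+Y_i).
\]
List $Y_i$ copies of each $Z_i$ in uniformly random order, and let $N=\sum_iY_i$. Given $(S,\theta,N)$, this list is an i.i.d.\ sample from $\nu$. If $N\ge n$, let $V$ be the output of $\mathcal A$ on its first $n$ entries. Otherwise, let $V$ be a fixed hypothesis with $L_\mu(V)\le L^*+\eps$. For random weights $a=(a_i)$, write
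\[
\langle a\rangle=\E\,\frac1n\sum_ia_i\tilde\ell(V,Z_i).
\]

The pair $(\Theta,N)$ is independent of $\nu$, and $\E\Theta=n$. In particular, $\beta=L^*-\E\inf_wL_\nu(w)$. The guarantee of $\mathcal A$ therefore gives
\begin{equation}\label{eq:upper}
\langle\theta\rangle\le-(1-\zeta)\beta+\eps,\qquad\text{where }\zeta=\E\big[(\Theta/n)\one\{N<n\}\big].
\end{equation}
Weighting by $\Theta/n$ turns the Gamma$(n)$ law of $\Theta$ into Gamma$(n+1)$. It thus turns $N$ into the number of failures before the $(n+1)$th success in trials with success probability $p$. Hence
\[
\zeta\le\binom{2n}{n+1}p^{n+1}\le4^{n-1}p^{n+1}\le4p^3 .
\]

In the other direction, $\langle\theta'\rangle\ge-\beta$ for every vector $\theta'$ of i.i.d.\ standard exponentials that is independent of $S$. We use two such vectors. Let the $\xi_i$ be fresh standard exponentials conditioned to lie in $[0,h)$. They have mean $1+h-h/p$.

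First take $\theta_i'=hY_i+\xi_i$, which is standard exponential by memorylessness. Since $V$ is independent of $\theta$ given $(S,Y)$, we have $\langle\theta\rangle=p\langle1+Y\rangle$. Therefore
\begin{equation}\label{eq:first}
\frac hp\langle\theta\rangle-\Big(\frac hp-1\Big)\langle1\rangle\ge-\beta .
\end{equation}
Next take $\theta_i'=\xi_i$ if $Y_i=0$, and $h$ plus a fresh standard exponential otherwise. This gives
\[
(1+h)\langle1\rangle-\frac hp\langle\one\{Y=0\}\rangle\ge-\beta .
\]
Given $Y_i=0$, the point $Z_i$ has law $\mu$ and is independent of $V$. So $\langle\one\{Y=0\}\rangle\ge0$, and $\langle1\rangle\ge-\beta/(1+h)$. Substituting in (\ref{eq:first}) yields
\[
\langle\theta\rangle\ge-\beta\,\frac{1+p}{1+h}.
\]
Together with (\ref{eq:upper}), this gives
\[
\eps\ge\beta\Big(\frac{h-p}{1+h}-4p^3\Big)\ge\frac\beta{1100}.
\]

(b) The new algorithm draws $n$ independent uniform indices from $\{1,\dots,2n\}$. It assigns $Z_1,Z_2,\dots$ to the distinct indices in order of first appearance, and runs $\mathcal A$ on the resulting list of $n$ points.

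Extend $S$ to an i.i.d.\ sample $T=(Z_1,\dots,Z_{2n})$. Complete the assignment to a permutation that depends only on the drawn indices. The permuted sample is i.i.d.\ and independent of those indices. Given it, the input of $\mathcal A$ is i.i.d.\ from $\mu_T$. Hence
\[
\E L_T(W)\le\E\inf_wL_T(w)+\eps\le L^*+\eps .
\]
Since $W$ is independent of the second half of $T$, this reads $(\opt-b)+\exc\le2\eps$. Both $\opt$ and $\exc$ are nonnegative, and $\gen=\exc+b-\opt$. Part (a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Apply Theorem~\ref{thm:alg} to the algorithm of Lemma~\ref{lem:learner}(b). If $K\ge\log(1/\eps)$, then $\eps^{-1/(K+1)}\le e$. Letting $\eps$ decrease to $\eps_n$ gives the right inequality in (\ref{eq:complete}). The left one follows from Proposition~\ref{prop:valid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
It suffices to bound the size $N\ge2$ of a finite $\delta$-separated subset of the class. Let $W$ be uniform on the corresponding hypotheses and independent of $S$. For this algorithm, $\gen=0$ and $\opt\le\eps+b\le C\eps$. By Lemma~\ref{lem:rd}, there is a universal $C_1$ with $tR(t)\le C_1n\eps$ for all $t>0$.

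The centered losses are $\delta/2$-separated, since $\eps\le\delta/2$. For $t\ge2$ the cap in $D_t$ is inactive, so $D_t\ge D:=n\delta^2/(8t^2)$ for distinct points. Thus
\[
R(t)\ge-\log\Big(\frac1N+\Big(1-\frac1N\Big)e^{-D}\Big)\ge\frac13(D\wedge\log N).
\]
For the last step, the middle expression is concave and increasing in $D$, vanishes at $0$, and is at least $\frac13\log N$ at $D=\log N$.

If $\delta^2\ge100C_1\eps$, the choice $t=2$ forces $\log N\le n\delta^2/32$. We may then take $t=\sqrt{n\delta^2/(8\log N)}\ge2$, which gives $\log N\le72C_1^2n\eps^2/\delta^2$.
\end{proof}

\section{Chains with few levels}\label{app:nec}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{The problem.} Put $J=K+1$ and $\Lambda=\lfloor n^{1/(2J)}\rfloor\ge M^3$. For $1\le j\le J$, let
\[
d_j=M^2\Lambda^{2(j-1)},\qquad a_j=(Jd_j)^{-1/2}.
\]
A hypothesis is $w=(w_1,\dots,w_J)$, with blocks $w_j\in\{-1,1\}^{d_j}$. An example is a triple $(j,i,y)$ with $i\le d_j$ and $y\in\{-1,1\}$. The loss is
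\[
\ell(w,(j,i,y))=\tfrac12(1-a_jw_{j,i}y).
\]
Let $\mu(j,i)$ denote the probability of the coordinate $(j,i)$. Empirical risk minimization has excess risk at most
\[
\E\sup_w\big(L_\mu(w)-L_S(w)\big)\le\frac12\sum_{j,i}a_j\sqrt{\frac{\mu(j,i)}n}\le\frac1{2\sqrt n},
\]
by Cauchy--Schwarz and $\sum_ja_j^2d_j=1$. So $\eps_n<n^{-1/2}$.

Put $\tau=M^{-2}n^{-K/(2J)}$, and note that $\tau\ge A/\sqrt n$. Part (b) follows from part (a) and $\exc\le\opt+B_K$. To prove (a), fix an algorithm with $\sup_\mu\exc\le A/\sqrt n$.

\emph{Step 1: correlation with the noise in every block.} For $\theta=(\theta_{j,i})$ with entries in $[-1,1]$, let $\mu_\theta$ draw $j$ uniformly, then $i$ uniformly, then $y$ with mean $\theta_{j,i}$. Write $\E_\theta$ for expectation when the sample comes from $\mu_\theta$. The excess risk is
\[
\sum_j\frac{a_j}{2Jd_j}\big(\|\theta_j\|_1-\E_\theta\langle W_j,\theta_j\rangle\big),
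\]
and each term is nonnegative. Put $\kappa_j=16J^{3/2}A\sqrt{d_j/n}$. Since $\sqrt{d_J/n}\le M/\Lambda$, we have $\kappa_j\le1/2$. Accuracy gives, for all $\theta$ and $j$,
\begin{equation}\label{eq:acc}
\E_\theta\langle W_j,\theta_j\rangle\ge\|\theta_j\|_1-d_j\kappa_j/8 .
\end{equation}

Draw the $\theta_{j,i}$ independently with density proportional to $(1-t^2)^{\alpha_j-1}$, where $2\alpha_j+1=\kappa_j^{-2}$. Then $\E\theta_{j,i}^2=\kappa_j^2$ and $\E\theta_{j,i}^4\le3\kappa_j^4$. H\"older's inequality gives $\E|\theta_{j,i}|\ge\kappa_j/2$, and Chebyshev's inequality gives
\begin{equation}\label{eq:norm}
\mathbb P\big(\|\theta_j\|_1<3d_j\kappa_j/8\big)\le64/d_j\le1/(4J).
\end{equation}

Let $N_{j,i}$ be the number of examples at $(j,i)$, and let $Y_{j,i}$ be the sum of their labels. Define the noise $\xi_{j,i}=Y_{j,i}-N_{j,i}\theta_{j,i}$. It satisfies $\E_\theta\xi_j=0$ and $\E_\theta\|\xi_j\|_2^2\le n/J$.

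Given $(S,W)$, the coordinates of $\theta$ are independent, with means $Y_{j,i}/(N_{j,i}+2\alpha_j)$. So the coordinates of $\xi_j-2\alpha_j\theta_j$ are conditionally independent and centered. It follows that
\[
\E\langle W_j,\xi_j-2\alpha_j\theta_j\rangle^2=\E\|\xi_j-2\alpha_j\theta_j\|_2^2\le n/J+d_j\kappa_j^{-2}\le n .
\]
By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:finger}
\mathbb P\big(|\E_\theta\langle W_j,\xi_j-2\alpha_j\theta_j\rangle|>2\sqrt{Jn}\big)\le1/(4J).
\end{equation}
Fix a $\theta$ that avoids the events in (\ref{eq:norm}) and (\ref{eq:finger}) for every $j$. Put $\gamma=1/(128J^{3/2}A)$. Using (\ref{eq:acc}), $2\alpha_j\ge3/(4\kappa_j^2)$ and $\sqrt{d_j}\ge512J^2A$, we obtain
\begin{equation}\label{eq:corr}
\E_\theta\langle W_j,\xi_j\rangle\ge\frac{3d_j}{16\kappa_j}-2\sqrt{Jn}\ge\gamma\sqrt{nd_j}\qquad\text{for every }j .
\end{equation}

\emph{Step 2: a link for every block.} Suppose that some chain with $K$ levels has cost at most $\tau$ under $\mu_\theta$. Let $y_{j,i}$ be a most likely label at $(j,i)$, and let $z_{j,i}=(j,i,y_{j,i})$. This example has probability at least $1/(2Jd_j)$, and
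\[
w_{j,i}=\frac{y_{j,i}}{a_j}\big(1-2L_{\mu_\theta}(w)+2g_w(z_{j,i})\big).
\]
Define $\widehat W^k_{j,i}$ by clipping
\[
\frac{y_{j,i}}{a_j}\Big(1-2L^*+2\sum_{l=0}^ku_{l,W}(z_{j,i})\Big)
\]
to $[-1,1]$. It is a function of $[W]_k$. The population residual and the excess risk are both at most $\tau$, so
\[
\E_\theta\|W_j-\widehat W_j^K\|_2^2\le2\,\E_\theta\|W_j-\widehat W_j^K\|_1\le\frac4{a_j}(2Jd_j+d_j)\tau\le12J^{3/2}d_j^{3/2}\tau\le\frac{\gamma^2d_j}4 .
\]
The last step uses $\tau\sqrt{d_J}\le1/M\le\gamma^2/(48J^{3/2})$.

By (\ref{eq:corr}) and Cauchy--Schwarz, $\E_\theta\langle\widehat W_j^K,\xi_j\rangle\ge\frac\gamma2\sqrt{nd_j}$. The vector $\widehat W_j^0$ is deterministic and hence uncorrelated with $\xi_j$. So there is a level $k=k(j)\in\{1,\dots,K\}$ at which $\Delta_j=\widehat W_j^k-\widehat W_j^{k-1}$ satisfies
\begin{equation}\label{eq:link}
\E_\theta\langle\Delta_j,\xi_j\rangle\ge\gamma'\sqrt{nd_j},\qquad\text{where }\gamma'=\gamma/(2J).
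\end{equation}

\emph{Step 3: variance and information of that link.} By (\ref{eq:link}) and Cauchy--Schwarz, $\E_\theta\|\Delta_j\|_2^2\ge\gamma'^2d_j$. Since $|\Delta_{j,i}|\le2|u_{k(j),W}(z_{j,i})|/a_j$, we get
\begin{equation}\label{eq:var}
v_{k(j)}\ge\frac1{2Jd_j}\cdot\frac{a_j^2}4\cdot\gamma'^2d_j=\frac{\gamma'^2}{8J^2d_j}.
\end{equation}

For fixed $x\in[-2,2]^{d_j}$, the variable $\langle x,\xi_j\rangle$ is a sum of $n$ independent centered terms in $[-4,4]$. It is therefore subgaussian with variance proxy $16n$. Since $\Delta_j$ is a function of $[W]_{k(j)}$, the mutual information bound \cite[Lemma 1]{XR} gives $\E_\theta\langle\Delta_j,\xi_j\rangle\le\sqrt{32nI_{k(j)}}$. Thus
\begin{equation}\label{eq:info}
I_{k(j)}\ge\gamma'^2d_j/32 .
\end{equation}

There are $K+1$ blocks and $K$ levels, so $k(j)=k(j')=k$ for some $j<j'$. Apply (\ref{eq:var}) to $j$ and (\ref{eq:info}) to $j'$. Since $d_{j'}/d_j\ge\Lambda^2$,
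\[
\tau\ge2\sqrt{\frac{v_kI_k}n}\ge\frac{\gamma'^2\Lambda}{8J\sqrt n}=\frac{\Lambda}{2^{19}J^6A^2\sqrt n}\ge\frac{n^{1/(2J)}}{M\sqrt n}=M\tau .
\]
This is a contradiction. Hence $B_K\ge\tau$ under $\mu_\theta$.
\end{proof}

\end{document}
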